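\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OCP}{(\mathbf{OCP}_\beta)}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Optimal chemotherapy with epimutations: at most one switch, uniformly in the final time, for monotone rates, constant competition and weak diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Olivier and Pouchol proved that, in a phenotype-structured tumor model without epimutations, the final tumor size is minimized by withholding each of two drugs until a switching time and giving the maximal dose afterwards. We study the same problem, with one population and no state constraints, when epimutations act through a diffusion of rate $\beta$. Our main result is that this structure persists for all $\beta\leq\beta_0$, where $\beta_0>0$ does not depend on the final time. It requires a constant competition coefficient, smooth positive rates which are flat at the boundary and satisfy strict monotonicity conditions, and a positive $C^2$ initial density with a sign condition at the boundary. For general Lipschitz coefficients, we obtain the structure when $\beta$ is exponentially small in the final time or larger than an explicit constant. We also give examples in which every optimal treatment starts and ends at the maximal doses but is reduced in between. They show that no threshold independent of the final time exists for general data, and that the smallness of $\beta$ cannot be removed from the main result.
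\end{abstract}

\section{Introduction}

This work starts from the article~\cite{OP} of Olivier and Pouchol, which builds on~\cite{Lorz,PCLT}. There, cells are structured by a continuous level of resistance, and one seeks the doses of a cytotoxic and a cytostatic drug which minimize the number of cancer cells at a time $T$. The question raised in~\cite{OP} is whether the strategy of waiting and then striking remains optimal when cells undergo epimutations, modeled by a diffusion of rate $\beta$.

In~\cite{OP} this question is answered numerically. The theorem proved there concerns one population, with no state constraints and with $\beta=0$. It states that each optimal control vanishes up to some time and is maximal afterwards. We call this the \emph{single-switch structure}.

The proof shows that the switching functions are monotone, but the lower bound on their slope decays exponentially with the time remaining until $T$. Diffusion adds to this slope a term with no sign. A perturbation argument therefore only reaches rates $\beta$ which are exponentially small in $T$, whereas the regime of interest is that of a fixed $\beta$ and a long therapeutic window.

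Still for one population and no state constraints, we prove the following results.
\begin{itemize}
\item For general Lipschitz coefficients, the single-switch structure holds if $\beta\leq c_0e^{-C_0T}$. If $\beta$ exceeds an explicit constant, the only optimal treatment is to give the maximal doses at all times (Theorem~\ref{th:general}).
\item Our main result is that the structure holds for all $\beta\leq\beta_0$ and \emph{all} $T$, when resistance is costly without drugs and favored at full dose (Theorem~\ref{th:main}). The competition coefficient must be constant. The rates and the initial density must be positive and regular, and satisfy conditions at the boundary.
\item There are smooth data for which the structure fails for every small $\beta>0$ once $T$ is large. It can also fail for data satisfying the assumptions of Theorem~\ref{th:main}, when $\beta>\beta_0$ (Theorem~\ref{th:counter} and Corollary~\ref{cor:counter}).
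\end{itemize}

\paragraph{Earlier work and novelty of the approach.}
Without diffusion, the problem with healthy cells and state constraints is analyzed in~\cite{PCLT} within a restricted class of controls. With diffusion, optimal schedules are computed numerically in~\cite{OP,Almeida}. More recent studies of optimal dosing deal with finitely many cell types~\cite{Scagliotti,Gunnarsson}, or derive first-order conditions for spatial models~\cite{Lassounon}. We know of no earlier theorem on the number of switches for the present equation with $\beta>0$.

We do not prove that the switching functions are monotone. We show that a crossing of zero in the wrong direction would have to be slow, and that a slow crossing violates a second-order optimality condition. Both facts hold as long as the adjoint state changes sign at most once in the phenotype variable. In turn, this sign property is preserved as long as the controls have switched at most once, so the two properties can be propagated together from the final time.

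Several tools are borrowed. The reduction to a linear equation is classical for replicator-mutator equations~\cite{AC}. We combine it with Dinkelbach's treatment of ratios~\cite{Dinkelbach} and an exact increment formula in the manner of Krotov~\cite{Krotov}. The second-order variation is of the kind introduced by Jacobson for singular arcs~\cite{Jacobson}; second-order arguments also give bang-bang properties for other population models~\cite{MNP,Mazari}. Bounds on the second derivative of the logarithm of the density are standard in adaptive dynamics~\cite{LMP}, and monotone likelihood ratios are a usual route to threshold policies in decision processes~\cite{Lovejoy}. The mechanism behind our counterexamples, namely that sensitive cells both compete with resistant cells and produce them, is described for two cell types in~\cite{Hansen}.

\paragraph{Outline of the paper.}
Section~\ref{S2} sets the problem and recalls the result of~\cite{OP}. Section~\ref{S3} treats general coefficients. The main theorem is stated and proved in Section~\ref{S4}. Section~\ref{S5} shows that waiting does occur and gives the counterexamples. Sections~\ref{S6} and~\ref{S7} contain perspectives and conclusions.

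\section{Model and Optimal Control Problem}
\label{S2}

\subsection{The Optimal Control Problem}

Let $n(t,x)$ be the density of cancer cells with resistance level $x\in[0,1]$. Primes denote derivatives in $x$, dots denote derivatives in time, and integrals without bounds are taken in $x$ over $[0,1]$. The equation is
\begin{equation}\label{state}
\partial_t n=\left[\frac{r(x)}{1+\alpha u_2(t)}-d(x)\rho(t)-\mu(x)u_1(t)\right]n+\beta n'',
\qquad \rho(t)=\int n(t,\cdot),
\end{equation}
with $n(0,\cdot)=n^0$, and with Neumann boundary conditions if $\beta>0$. Here $r$ is the proliferation rate, $d$ the competition coefficient and $\mu$ the sensitivity to the cytotoxic drug $u_1$. The control $u_2$ is the cytostatic drug. We denote by $\OCP$ the problem of minimizing $\rho(T)$ over measurable controls with $0\leq u_i\leq u_i^{max}$.

Throughout, $\alpha$, $u_1^{max}$, $u_2^{max}$ are positive, the functions $r,d,\mu$ are Lipschitz, and
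\[
r>0,\quad d>0,\quad \mu\geq0,\quad n^0\in H^1(0,1),\quad n^0\geq0,\quad \int\mu n^0>0 .
\]
We call $(r,d,\mu,\alpha,u_1^{max},u_2^{max},n^0)$ \emph{the data}. Constants denoted by $C$ depend only on the data, and never on $\beta$, $T$ or the controls.

We use the increasing change of controls $w_1=u_1$, $w_2=\alpha u_2/(1+\alpha u_2)$. The constraints become $0\leq w_i\leq\bar w_i$, with $\bar w_2<1$. With $g_1=\mu$ and $g_2=r$, we set
\[
A=r-w_1g_1-w_2g_2,\qquad \bar A=r-\bar w_1g_1-\bar w_2g_2,\qquad R=A-d\rho ,
\]
so that $\partial_tn=Rn+\beta n''$. Thus $\bar A$ is the growth rate at the maximal doses in the absence of competition.

Integrating~\eqref{state} gives $\rho\leq\bar\rho:=\max(\rho(0),\max r/\min d)$. Writing $\|g\|_{Lip}=\max(\|g\|_\infty,\|g'\|_\infty)$, we define
\begin{equation}\label{B}
B:=\|r\|_{Lip}+u_1^{max}\|\mu\|_{Lip}+\bar\rho\,\|d\|_{Lip}.
\end{equation}
Then $|R|$, $|R'|$ and $\int dn$ are at most $B$. Testing the equation against $n$ in $H^1$ yields $\|n(t)\|_{H^1}\leq Ce^{Ct}$. For fixed $\beta$ and $T$, the states thus form a relatively compact subset of $C([0,T];L^2)$. As the equation is affine in $w$, weak-$*$ compactness of the controls shows that $\OCP$ has a solution.

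\subsection{Previous Results}

Theorem~1 of~\cite{OP} states that for $\beta=0$ and continuous data, every optimal control satisfies
\begin{equation}\label{SS}
u_1=u_1^{max}\mathbf 1_{[t_1,T]},\qquad u_2=u_2^{max}\mathbf 1_{[t_2,T]}\qquad\text{a.e., for some }t_1,t_2\in[0,T).
\end{equation}
This is the single-switch structure. It reduces the problem to a minimization over two real numbers, and this reduction initializes the continuation algorithm of~\cite{OP}.

\section{Resolution for General Coefficients}
\label{S3}

\subsection{First-Order Conditions}

Given a control, let $q$ solve
\begin{equation}\label{adj}
-\partial_tq=Rq+\beta q''-\int dnq,\qquad q(T,\cdot)=1,
\end{equation}
with Neumann conditions if $\beta>0$. For a Lipschitz function $g$, set $N_g=\int gn$ and $\phi_g=\int gnq$. Pairing $q$ with the linearization of~\eqref{state} shows that the derivative of $\rho(T)$ in the direction $\delta w$ is $-\sum_i\int_0^T\phi_{g_i}\,\delta w_i\,dt$. Hence an optimal control satisfies, almost everywhere,
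\begin{equation}\label{rule}
w_i=\bar w_i\ \text{ where }\phi_{g_i}>0,\qquad w_i=0\ \text{ where }\phi_{g_i}<0 .
\end{equation}
Moreover, \eqref{state} and~\eqref{adj} give
\begin{equation}\label{dphi}
\dot\phi_g=N_g\,\phi_d-\beta\int g'\,(qn'-nq').
\end{equation}

\subsection{Very Weak and Strong Diffusion}

\begin{theorem}\label{th:general}
There are $c_0,C_0>0$, depending only on the data, such that the following holds for every $T>0$.
\begin{enumerate}
\item[(i)] If $0\leq\beta\leq c_0e^{-C_0T}$, every optimal control for $\OCP$ satisfies~\eqref{SS}.
\item[(ii)] If $\beta\geq B$, with $B$ given by~\eqref{B}, the only optimal control is $(u_1,u_2)\equiv(u_1^{max},u_2^{max})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We follow the argument of~\cite{OP} and keep track of the error. Since $|\phi_d|\leq B\|q\|_\infty\leq C\|q\|_{H^1}$, the energy estimate for~\eqref{adj} gives $\|q(t)\|_{H^1}\leq Ce^{CT}$. For $g\in\{r,d,\mu\}$, the last term of~\eqref{dphi} is therefore at most $\beta Ce^{CT}$ in absolute value. We also have $\dot N_g\geq-BN_g-\beta\int g'n'$, as well as $0\leq N_d\leq B$ and $\phi_d(T)=N_d(T)$. It follows that
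\[
N_g(t)\geq e^{-BT}N_g(0)-\beta Ce^{CT},\qquad \phi_d(t)\geq e^{-BT}N_d(T)-\beta Ce^{CT}.
\]
Let $\nu>0$ be the least of the three numbers $N_g(0)$. If $c_0$ is small and $C_0$ is large, we obtain successively
\[
N_g\geq\tfrac{\nu}{2}e^{-BT},\qquad \phi_d\geq\tfrac{\nu}{4}e^{-2BT},\qquad \dot\phi_g\geq\tfrac{\nu^2}{16}e^{-3BT}.
\]
So $\phi_\mu$ and $\phi_r$ are strictly increasing, and they are positive at $T$. We conclude by~\eqref{rule}.

(ii) We use the backward time $\tau=T-t$ and set $y=\int q$, $z=\|q'\|_{L^2}$. Then $\|q-y\|_\infty\leq z$, and $(y,z)=(1,0)$ at $\tau=0$. As long as $z<y/2$, equation~\eqref{adj} and the inequality $\|q''\|_{L^2}\geq\pi z$ give
\[
\dot y\geq-3By,\qquad \frac12\frac{d}{d\tau}z^2\leq(B-\beta\pi^2)z^2+\frac32Byz .
\]
Hence $y\geq e^{-3B\tau}$, and $\zeta=z/y$ satisfies $\frac12\frac{d}{d\tau}\zeta^2\leq(4B-\beta\pi^2)\zeta^2+\frac32B\zeta$. For $\beta\geq B$, the right-hand side is negative when $\zeta\geq1/3$. So $\zeta\leq1/3$ on $[0,T]$, and $q>0$. Since $n>0$ for $t>0$, both switching functions are positive on $(0,T]$.
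\end{proof}

\section{A Threshold Independent of the Final Time}
\label{S4}

\subsection{Assumptions and Main Theorem}

Let $S(x)=\sin\pi x$. We make the following assumptions.
\begin{itemize}
\item[(H1)] The coefficient $d$ is constant. The functions $r$ and $\mu$ are positive, and their even $2$-periodic extensions are $C^\infty$.
\item[(H2)] There is $c>0$ such that $r'\leq-cS$ on $[0,1]$, and at least one of the following holds:
\begin{itemize}
\item[(a)] $(r-u_1^{max}\mu)'\geq cS$;
\item[(b)] $\bar A'\geq cS$, and $\mu/r$ is nonincreasing.
\end{itemize}
\item[(H3)] $n^0\in C^2([0,1])$ is positive, and $(n^0)'(0)\geq0\geq(n^0)'(1)$.
\end{itemize}
Assumption (H2) says that resistant cells proliferate more slowly, and that they are favored either by the cytotoxic drug alone or by the two drugs together. The weight $S$ appears because (H1) forces $r'$ and $\mu'$ to vanish at the boundary. Assumption (H3) holds for every Gaussian centered in $[0,1]$.

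\begin{theorem}\label{th:main}
Assume \emph{(H1)--(H3)}. There is $\beta_0>0$, depending only on the data, such that for every $\beta\in(0,\beta_0]$ and every $T>0$, every optimal control for $\OCP$ satisfies~\eqref{SS}.

In case \emph{(b)}, there is also $T_0$, depending only on the data, such that $t_2\leq t_1$ whenever $T\geq T_0$.
\end{theorem}

The rest of this section is the proof. Replacing $n$ by $dn$, we assume $d=1$. We take $0<\beta\leq1$, write $\eps=\sqrt\beta$, and fix an optimal control $w$.

\subsection{Reduction to a Linear Equation}
\label{S42}

This subsection uses $d=1$, and nothing else from (H1)--(H3). Let $m$ solve the Neumann problem
\begin{equation}\label{lin}
\partial_tm=\beta m''+Am,\qquad m(0,\cdot)=n^0,
\end{equation}
and set $M=\int m$ and $\Sigma(t)=1+\int_0^tM(s)\,ds$. Then $n=m/\Sigma$ and $\rho=M/\Sigma$. Objects associated with another control $\tilde w$ carry a tilde. With $\theta:=1/\rho(T)$, optimality of $w$ reads
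\begin{equation}\label{theta}
\theta=\frac{\Sigma(T)}{M(T)}\geq\frac{\tilde\Sigma(T)}{\tilde M(T)}\qquad\text{for all admissible }\tilde w .
\end{equation}
Let $Q$ solve the Neumann problem
\begin{equation}\label{Q}
-\partial_tQ=\beta Q''+AQ-1,\qquad Q(T,\cdot)=\theta,
\end{equation}
and set $\Phi_i=\int g_imQ$. These functions are absolutely continuous on $[0,T]$, and $\Phi_i(T)>0$.

\begin{lemma}\label{lem:exact}
We have $\int mQ=\Sigma$ on $[0,T]$, and every admissible $\tilde w$ satisfies
\begin{equation}\label{exact}
-\sum_{i=1}^2\int_0^T(\tilde w_i-w_i)\Big(\int g_i\tilde mQ\Big)dt\geq0 .
\end{equation}
In particular, \eqref{rule} holds with $\Phi_i$ in place of $\phi_{g_i}$.
\end{lemma}

\begin{proof}
We compute $\frac{d}{dt}\big(\int\tilde mQ-\tilde\Sigma\big)=\int(\tilde A-A)\tilde mQ$. For $\tilde w=w$, the quantity in parentheses is constant and vanishes at $T$. This gives the first claim, and in particular $\int n^0Q(0,\cdot)=1$. For general $\tilde w$, integration in time then shows that the left-hand side of~\eqref{exact} equals $\theta\tilde M(T)-\tilde\Sigma(T)$, which is nonnegative by~\eqref{theta}. The last claim follows by applying~\eqref{exact} to $w+\eta(\tilde w-w)$, dividing by $\eta$ and letting $\eta\to0^+$.
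\end{proof}

\subsection{Two Logarithmic Estimates}

By (H1), the odd derivatives of $r$ and $\mu$ are bounded in absolute value by multiples of $S$. We fix $C_*>0$ such that $|A'|\leq C_*S$ for all controls. In both cases of (H2) we have $\bar A'\geq cS$, and therefore $\bar w_1\mu'=(1-\bar w_2)r'-\bar A'\leq-cS$.

By even extension, we regard Neumann problems as posed on the circle $\R/2\mathbb Z$. Solutions with smooth initial values are then smooth in $x$, and all their $x$-derivatives are Lipschitz in time. For the nonlinear equations below, the difference between a solution and a subsolution satisfies a linear inequality with bounded coefficients, so the usual comparison principle applies.

\begin{lemma}\label{lem:log}
Let $f$ solve $\partial_tf=\beta f''+Af$ with Neumann conditions, where $A$ is associated with any admissible control.
\begin{enumerate}
\item[(i)] If $f(0,\cdot)$ is $n^0$ or $1$, then $2\beta(\log f)''\geq-K\eps$ for $t>0$, where $K$ depends only on the data.
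\item[(ii)] Let $f(0,\cdot)=1$. Let $k:[0,t_*]\to[0,L]$ be Lipschitz with $k(0)=0$, and assume $\beta(\pi^2L+2\pi L^2)\leq c/2$. For either choice of sign, if $\pm A'\geq(\dot k+c/2)S$ a.e. on $[0,t_*]$, then $\pm f'/f\geq kS$ on $[0,t_*]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $p=f'/f$ solves
\begin{equation}\label{burgers}
\partial_tp=\beta p''+2\beta pp'+A',\qquad p(t,0)=p(t,1)=0 .
\end{equation}

(i) By (H3), $(\log f(0,\cdot))''\geq-K_0$ on the circle in the sense of distributions, for some $K_0$. Indeed, the jumps of the first derivative at $0$ and $1$ are nonnegative. Mollifying $\log f(0,\cdot)$ preserves this bound, and the conclusion is stable under uniform limits. So we may assume $f(0,\cdot)$ smooth on the circle. Then $z=p'$ solves
\[
\partial_tz=\beta z''+2\beta pz'+2\beta z^2+A''.
\]
If $K\geq2K_0$ and $K^2\geq2\sup|A''|$, the constant $-K/(2\eps)$ is a subsolution lying below $z(0,\cdot)$.

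(ii) The function $y=\pm p$ solves $\partial_ty=\beta y''\pm2\beta yy'\pm A'$. Since $S''=-\pi^2S$ and $|S'|\leq\pi$, the function $kS$ is a subsolution. Both functions vanish on the parabolic boundary.
\end{proof}

\subsection{A Second-Order Condition}

We say that $Q$ \emph{crosses once} at time $t$ if there is $x_t\in[0,1]$ such that $Q(t,\cdot)\leq0$ on $[0,x_t)$ and $Q(t,\cdot)\geq0$ on $(x_t,1]$. In that case,
\begin{equation}\label{cross}
\big(F-F(x_t)\big)\,Q(t,\cdot)\leq0\qquad\text{for every nonincreasing function }F .
\end{equation}

\begin{lemma}\label{lem:second}
There is $\beta_1>0$, depending only on the data, with the following property. Let $\beta\leq\beta_1$, and assume that $Q$ crosses once at every time of $[t_-,T]$. Then for $i=1,2$ and $t_-\leq a<b\leq T$,
\[
\Phi_i(a)\geq0\quad\Longrightarrow\quad\Phi_i(b)>0 .
\]
\end{lemma}

\begin{proof}
Write $g=g_i$, $\Phi=\Phi_i$ and $\underline g=\min g>0$.

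\emph{Step 1: $\Phi$ cannot decrease quickly near a zero.} From~\eqref{lin}, \eqref{Q} and two integrations by parts,
\[
\dot\Phi=\int gm-\int h\,mQ,\qquad h:=\beta g''+vg',\qquad v:=2\beta m'/m .
\]
For $t>0$, the function $v$ vanishes at $0$ and $1$, and $v'\geq-K\eps$ by Lemma~\ref{lem:log}(i). Hence
\[
-K\eps x\leq v\leq K\eps(1-x),
\]
and $|h|\leq C\eps$.

We now bound $h'=\beta g'''+v'g'+vg''$ from above. We have $\beta g'''\leq C\eps S$. Since $g'\leq0$, we also have $v'g'\leq K\eps|g'|\leq C\eps S$. As $g'\leq-S/C$ and $g'(0)=g'(1)=0$, the function $g''$ is negative near $0$ and positive near $1$. Using the lower bound on $v$ near $0$, the upper bound near $1$, and $|v|\leq K\eps$ elsewhere, we get $vg''\leq C\eps S$.

Thus $h'\leq-C_1\eps g'$ for some constant $C_1$, that is, $F=h+C_1\eps g$ is nonincreasing. By~\eqref{cross} and Lemma~\ref{lem:exact}, $\int FmQ\leq F(x_t)\Sigma\leq C_2\eps\Sigma$. Consequently,
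\begin{equation}\label{slow}
\dot\Phi\geq C_1\eps\,\Phi-C_2\eps\,\Sigma\qquad\text{a.e. on }[t_-,T],
\end{equation}
where $C_1$ and $C_2$ depend only on the data.

\emph{Step 2: localization.} Suppose that $\Phi(a)\geq0\geq\Phi(b)$ with $a<b$. By bisection, we find nested intervals $[a_j,b_j]\subset[a,b]$, of length $\delta_j\to0$, with $\Phi(a_j)\geq0\geq\Phi(b_j)$. They shrink to a point $t_0$, and $\Phi(t_0)=0$. In what follows, $\beta$ and $T$ are fixed and $j\to\infty$. Integrating~\eqref{slow} forward from $a_j$ and backward from $b_j$ gives
\begin{equation}\label{small}
\sup_{[a_j,b_j]}|\Phi|\leq C_2\eps\,\Sigma(t_0)\,\delta_j+o(\delta_j).
\end{equation}
At time $t_0$, set $g_*=g(x_{t_0})$. By~\eqref{cross}, $(g-\underline g)(g-g_*)mQ\leq0$. We integrate in $x$ and use $\Phi(t_0)=0$ to obtain
\begin{equation}\label{concave}
D:=\int g^2m(t_0,\cdot)Q(t_0,\cdot)\leq-\underline g\,g_*\,\Sigma(t_0)\leq-\underline g^2\,\Sigma(t_0).
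\end{equation}

\emph{Step 3: a better control.} Define $\tilde w$ by replacing $w_i$ on $[a_j,b_j]$ with one of the constants $0$ and $\bar w_i$, and changing nothing else. Set $\xi(t)=\int_{a_j}^t(\tilde w_i-w_i)\,ds$. This function is monotone, and one of the two choices gives $\xi_j:=|\xi(b_j)|\geq\bar w_i\delta_j/2$. We make that choice.

Let $\mathcal E(t,s)$ be the evolution operator of~\eqref{lin}, which is strongly continuous on $L^2$. Duhamel's formula gives, in $L^2$ and uniformly for $t\in[a_j,b_j]$,
\[
\tilde m(t)-m(t)=-\int_{a_j}^t\dot\xi(s)\,\mathcal E(t,s)[g\tilde m(s)]\,ds=-\xi(t)\,g\,m(t_0)+o(\delta_j).
\]
We insert this in~\eqref{exact} and use~\eqref{small} and~\eqref{concave}:
\[
0\leq-\int_{a_j}^{b_j}\dot\xi\,\Phi\,dt+\frac{\xi_j^2}{2}D+o(\delta_j^2)
\leq\Sigma(t_0)\,\xi_j\delta_j\Big(C_2\eps-\frac{\bar w_i\,\underline g^2}{4}\Big)+o(\delta_j^2).
\]
If $C_2\eps<\bar w_i\underline g^2/4$, the right-hand side is negative for large $j$, a contradiction.
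\end{proof}

\subsection{The Sign of the Adjoint State}

We first show that, on long windows, the treatment ends with a long arc at the maximal doses.

\begin{lemma}\label{lem:final}
For every $\ell>0$, there are $T_\ell>\ell$ and $\beta_\ell>0$, depending only on $\ell$ and the data, such that $Q>0$ on $[T-\ell,T]\times[0,1]$ whenever $T\geq T_\ell$ and $\beta\leq\beta_\ell$.
\end{lemma}

\begin{proof}
Let $\lambda=\bar A(0)=\min\bar A$, so that $A\geq\lambda$. It suffices to prove
\begin{equation}\label{thetabig}
\theta>\int_0^\ell e^{-\lambda s}ds .
\end{equation}
Indeed, with $\tau=T-t$, the function $e^{\lambda\tau}\big(\theta-\int_0^\tau e^{-\lambda s}ds\big)$ is then positive for $\tau\leq\ell$, and it is a subsolution of~\eqref{Q} there.

Choose $\eta>0$ such that $\int_0^{\ell+1}e^{-(\lambda+\eta)s}ds>\int_0^\ell e^{-\lambda s}ds$. Let $\tilde w$ be zero before $t'=T-\ell-1$ and maximal afterwards. Let $f$ solve the corresponding linear equation with $f(0,\cdot)=1$.

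Given $H>0$, set $L=H+(C_*+c/2)(\ell+1)$. We apply Lemma~\ref{lem:log}(ii) with the minus sign, taking $k(t)=\min(ct/2,L)$ for $t\leq t'$ and $\dot k=-(C_*+c/2)$ afterwards. If $t'\geq2L/c$ and $\beta$ is small in terms of $L$, we obtain $f'\leq-HSf$ on $[t',T]$.

This inequality forces $f/\int f$ to concentrate at $x=0$ as $H\to\infty$, uniformly on $[t',T]$. The same holds for $\tilde m/\tilde M$, because $(\min n^0)f\leq\tilde m\leq(\max n^0)f$. We can therefore fix $H$, depending only on $\eta$ and the data, so that
\[
\frac{d}{dt}\log\tilde M=\frac{\int\bar A\tilde m}{\tilde M}\leq\lambda+\eta\qquad\text{on }(t',T).
\]
By~\eqref{theta}, $\theta\geq\int_{t'}^T\tilde M(s)\,ds/\tilde M(T)\geq\int_0^{\ell+1}e^{-(\lambda+\eta)s}ds$, which proves~\eqref{thetabig}.
\end{proof}

We now view $A$, $w$ and $Q$ as functions of the backward time $\tau=T-t$. Let $P>0$ solve the Neumann problem $\partial_\tau P=\beta P''+AP$ with $P=1$ at $\tau=0$, and set
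\[
p=P'/P,\qquad Y=Q'-pQ=P\,(Q/P)' .
\]
At any time when $Y\geq0$ on $[0,1]$, the ratio $Q/P$ is nondecreasing, so $Q$ crosses once. A time-reversed control is admissible, so Lemma~\ref{lem:log} and~\eqref{burgers} apply to $P$. Combining~\eqref{burgers} with $\partial_\tau Q=\beta Q''+AQ-1$ and $Y''=Q'''-p''Q-2p'Q'-pQ''$, we find
\begin{equation}\label{Y}
\partial_\tau Y=\beta Y''+VY+p,\qquad V:=A+2\beta p'\geq A-K\eps .
\end{equation}
Moreover, $Y$ vanishes at $\tau=0$ and at $x=0,1$.

When the cytotoxic drug is off, the source $p$ may become large and negative. The next lemma shows that a long enough final arc compensates for this over any length of time.

\begin{lemma}\label{lem:prop}
There are $\ell,k_0,\beta_2>0$, depending only on the data, with the following property. Let $\beta\leq\beta_2$ and $\ell\leq\tau_1\leq\tau_2\leq T$. Assume that $A'\geq cS$ for a.e. $\tau\in[0,\tau_1]$, and that $w_1=0$ for a.e. $\tau\in[\tau_1,\tau_2]$. Then $Y\geq0$ for $\tau\in[0,\tau_2]$, and $Y\geq k_0S$ for $\tau\in[\ell,\tau_2]$.
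\end{lemma}

\begin{proof}
Set
\[
\sigma=(1-\bar w_2)\min r,\quad \Lambda=B+1,\quad k_0=\frac{2C_*}{\sigma^2},\quad L=2\Lambda k_0,\quad \ell=\frac{2L}{c}+1 .
\]
Take $\beta$ so small that $K\eps+\pi^2\beta\leq\min(1,\sigma/2)$ and $\beta(\pi^2L+2\pi L^2)\leq c/2$.

\emph{The interval $[0,\tau_1]$.} Lemma~\ref{lem:log}(ii) with the plus sign gives $p\geq\min(c\tau/2,L)S\geq0$. Hence $Y\geq0$ by~\eqref{Y}. For $\tau\geq2L/c$ we have $p\geq LS$ and $V-\pi^2\beta\geq-\Lambda$. So
\[
\frac L\Lambda\big(1-e^{-\Lambda(\tau-2L/c)}\big)S
\]
is a subsolution of~\eqref{Y} on $[2L/c,\tau_1]$. As $1-e^{-\Lambda}>1/2$, we obtain $Y\geq k_0S$ on $[\ell,\tau_1]$.

\emph{The interval $[\tau_1,\tau_2]$.} Here $A=(1-w_2)r\geq\sigma$. Let $Z=Y+p/\sigma$. Equation~\eqref{burgers} reads $\partial_\tau p=\beta p''+(V-A)p+A'$, and $p=\sigma(Z-Y)$. Therefore
\begin{align*}
\partial_\tau Y&=\beta Y''+VY+\sigma(Z-Y),\\
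\partial_\tau Z&=\beta Z''+VZ+(A-\sigma)(Y-Z)+A'/\sigma ,
\end{align*}
with zero boundary values. The off-diagonal coefficients $\sigma$ and $A-\sigma$ are nonnegative, so this system is cooperative and obeys the comparison principle. The pair $(k_0S,k_0S)$ is a subsolution, because
\[
(V-\pi^2\beta)k_0S\geq\frac\sigma2k_0S=\frac{C_*}{\sigma}S\geq\frac{|A'|}{\sigma}.
\]
At $\tau_1$ we have $Z\geq Y\geq k_0S$, since $p\geq0$ at that time. Hence $Y\geq k_0S$ on $[\tau_1,\tau_2]$.
\end{proof}

\subsection{End of the Proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\ell$ from Lemma~\ref{lem:prop}, then $T_0=T_\ell$ and $\beta_\ell$ from Lemma~\ref{lem:final}. Set
\[
\beta_0=\min\big(1,\beta_1,\beta_2,\beta_\ell,c_0e^{-C_0T_0}\big),
\]
and let $0<\beta\leq\beta_0$. If $T<T_0$, Theorem~\ref{th:general}(i) applies. Assume $T\geq T_0$, and let $\tau^*$ be the largest $\tau\leq T$ such that $Y\geq0$ on $[0,\tau]\times[0,1]$.

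By Lemmas~\ref{lem:final} and~\ref{lem:exact}, both doses are maximal for $\tau\leq\ell$, so $A=\bar A$ there. Lemma~\ref{lem:prop} with $\tau_1=\tau_2=\ell$ gives $\tau^*\geq\ell$.

Let $t_-=T-\tau^*$. Then $Q$ crosses once at every $t\in[t_-,T]$. By Lemma~\ref{lem:second}, there are $t_1,t_2\in[t_-,T-\ell]$ such that $\Phi_i<0$ on $[t_-,t_i)$ and $\Phi_i>0$ on $(t_i,T]$. Hence
\begin{equation}\label{partial}
w_i=\bar w_i\mathbf 1_{[t_i,T]}\qquad\text{a.e. on }[t_-,T].
\end{equation}

We claim that $A'\geq cS$ for a.e. $t\in[t_1,T]$. In case (a), this follows from $A'=(r-\bar w_1\mu)'-w_2r'$. In case (b), we apply~\eqref{cross} to $F=\mu/r$, multiply by $rm$ and integrate. This gives $\Phi_1\leq(\mu/r)(x_t)\,\Phi_2$. So $\Phi_2>0$ wherever $\Phi_1>0$, which means that $t_2\leq t_1$. Thus $A=\bar A$ on $[t_1,T]$, and the claim holds.

Lemma~\ref{lem:prop} now applies with $\tau_1=T-t_1$ and $\tau_2=\tau^*$, and gives $Y\geq k_0S$ at $\tau=\tau^*$. The function $Y$ is continuous in $\tau$ with values in $C^1([0,1])$, and it vanishes at $x=0,1$. If $\tau^*<T$, it would therefore remain nonnegative slightly beyond $\tau^*$, contrary to the definition of $\tau^*$. So $\tau^*=T$, and~\eqref{partial} is~\eqref{SS}.
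\end{proof}

\section{Waiting Phases and Interrupted Treatments}
\label{S5}

In this section $d=1$, and we assume
\begin{equation}\label{res}
\bar A\leq0\ \text{ on }\{x:\ r(x)=\max r\},\qquad \lambda^*:=\max\bar A>0 .
\end{equation}
In words, the maximal doses stop the cells which dominate an untreated tumor, but some other cells still grow. Assumptions (H1)--(H3) are not in force unless stated. We keep the notation of Section~\ref{S42}.

\subsection{Length of the Final Arc}

\begin{lemma}\label{lem:short}
Assume~\eqref{res}. There is $\beta_*>0$ such that, for all $\beta\in(0,\beta_*)$ and $\rho_->0$, there is $T_*$ with the following property. If $T\geq T_*$, and an optimal control has both doses maximal on $[t,T]$ with $\rho(t)\geq\rho_-$, then $T-t<T_*$. Neither $\beta_*$ nor $T_*$ depends on $n^0$.
\end{lemma}

\begin{proof}
For $W\in\{r,\bar A\}$, let $\lambda_\beta(W)$ be the principal Neumann eigenvalue of $\beta\partial_x^2+W$, and let $e_\beta^W>0$ be its eigenfunction of integral $1$. The Rayleigh quotient shows that $\lambda_\beta(W)\to\max W$ as $\beta\to0$.

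Fix $\beta$, and let $f$ solve $\partial_sf=\beta f''+Wf$ from a nonnegative initial value of integral $1$. The Neumann heat kernel at time $1$ is bounded above and below by positive constants, so the same is true of $f(1,\cdot)$. By the spectral theorem, for some $\gamma>0$ and all $s\geq1$,
\begin{equation}\label{spec}
f(s,\cdot)=\kappa\,e^{\lambda_\beta(W)s}\big(e_\beta^W+O(e^{-\gamma s})\big)\quad\text{in }L^2 .
\end{equation}
Here $\kappa$ lies in a compact subset of $(0,\infty)$, and all bounds are uniform in the initial value.

Let $\ell=4/\lambda^*$, and test~\eqref{theta} with the control which is zero before $T-\ell$ and maximal afterwards. By~\eqref{spec} with $W=r$ and self-adjointness, as $T\to\infty$,
\[
\theta\geq J_\beta+o(1),\qquad J_\beta:=\frac{\int_0^\ell G_\beta(s)\,ds}{G_\beta(\ell)},\qquad G_\beta(s):=\int e_\beta^r\;e^{s(\beta\partial_x^2+\bar A)}1 ,
\]
uniformly in $n^0$.

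As $\beta\to0$, we have $\int re^r_\beta=\lambda_\beta(r)\to\max r$. So every weak limit point of the probability measures $e_\beta^r\,dx$ is supported in $\{r=\max r\}$. By the Feynman--Kac formula, $e^{s(\beta\partial_x^2+\bar A)}1\to e^{s\bar A}$ uniformly on $[0,\ell]\times[0,1]$. In view of~\eqref{res}, every limit point of $G_\beta$ is positive and nonincreasing, and $\liminf_{\beta\to0}J_\beta\geq\ell$. We choose $\beta_*$ so that $J_\beta>3/\lambda^*$ and $\lambda_\beta(\bar A)>\lambda^*/2$ for $\beta<\beta_*$. For such a $\beta$, we have $\theta>3/\lambda^*$ once $T$ is large.

On the other hand, suppose that both doses are maximal on $[t,T]$ and $\rho(t)\geq\rho_-$. Then~\eqref{spec} with $W=\bar A$ gives
\[
\theta=\frac{M(t)/\rho(t)+\int_t^TM(s)\,ds}{M(T)}\longrightarrow\frac1{\lambda_\beta(\bar A)}<\frac2{\lambda^*}
\]
uniformly as $T-t\to\infty$. So $T-t$ is bounded.
\end{proof}

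It follows that the waiting phase in Theorem~\ref{th:main} can fill all but a bounded part of the window.

\begin{corollary}\label{cor:wait}
Assume \emph{(H1)}, \emph{(H2)(b)}, \emph{(H3)} and $\bar A(0)\leq0<\bar A(1)$. For every small enough $\beta>0$, there is $T_*$ such that for $T\geq T_*$, every optimal control satisfies~\eqref{SS} with $t_2\leq t_1$ and $t_1>T-T_*$.
\end{corollary}

\begin{proof}
Condition~\eqref{res} holds. By Theorem~\ref{th:main}, for $T\geq T_0$ both doses are maximal on $[t_1,T]$. Before $t_1$, we have $\dot\rho\geq(\sigma-\rho)\rho$ with $\sigma=(1-\bar w_2)\min r$. So $\rho(t_1)\geq\min(\rho(0),\sigma)$, and Lemma~\ref{lem:short} applies.
\end{proof}

\subsection{Failure of the Single-Switch Structure}

\begin{theorem}\label{th:counter}
Assume $d=1$, $\mu(0)>0$ and~\eqref{res}, and let $0<\beta<\beta_*$. There is $T_*$ such that for every $T\geq T_*$, there is $\delta>0$ with the following property. If
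\begin{equation}\label{conc}
\int n^0=1,\qquad\int\big(|r-r(0)|+|\mu-\mu(0)|\big)n^0\leq\delta ,
\end{equation}
then every optimal control equals $(u_1^{max},u_2^{max})$ near $t=0$ and near $t=T$, but not almost everywhere on $[0,T]$. In particular, no optimal control satisfies~\eqref{SS}.
\end{theorem}

\begin{proof}
Take $T_*$ from Lemma~\ref{lem:short} with $\rho_-=1$. That lemma, with $t=0$, shows that the constant maximal control is not optimal.

The constant $B$ depends on $n^0$ only through its integral. We have $\rho(T)\geq e^{-BT}$, so $\theta\leq e^{BT}$, and~\eqref{Q} gives $|Q|\leq K_T:=e^{BT}(e^{BT}+T)$. Since $\int n^0Q(0,\cdot)=1$ by Lemma~\ref{lem:exact},
\[
\Phi_i(0)=g_i(0)+\int\big(g_i-g_i(0)\big)n^0Q(0,\cdot)\geq g_i(0)-K_T\delta .
\]
This is positive if $\delta$ is small. Both $\Phi_i$ are then positive near $0$ and near $T$, where the doses are therefore maximal.
\end{proof}

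\begin{corollary}\label{cor:counter}
\begin{enumerate}
\item[(i)] There are smooth data, with $d=1$ and $r,\mu$ positive and nonincreasing, such that for every small $\beta>0$ and all $T$ large enough depending on $\beta$, no optimal control satisfies~\eqref{SS}.
\item[(ii)] There are data satisfying \emph{(H1)--(H3)}, and values of $\beta$ and $T$, for which no optimal control satisfies~\eqref{SS}.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\chi$ be smooth and nonincreasing, with $\chi(0)=1$ and $\chi(1)=-1$. Take
\[
d=1,\qquad r=3+\chi,\qquad\mu=3+2\chi,\qquad u_1^{max}=1,\qquad\alpha u_2^{max}=1/3 .
\]
Then $\bar A=-(3+5\chi)/4$, and~\eqref{res} holds.

For (i), choose $\chi=1$ on $[0,1/4]$, and a smooth $n^0\geq0$ of integral $1$ supported in that interval. Then~\eqref{conc} holds for every $\delta$.

For (ii), choose $\chi=\cos\pi x$. Then (H1) holds, and so does (H2), since $r-u_1^{max}\mu=-\chi$. Fix $\beta<\beta_*$ and $T\geq T_*$. The density $n^0$ of integral $1$ proportional to $e^{N\cos\pi x}$ satisfies (H3), and it satisfies~\eqref{conc} for large $N$.
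\end{proof}

\begin{remark}
By (i), the threshold of Theorem~\ref{th:general}(i) cannot be made independent of $T$ for general data. In the proof of (ii), $\beta$ is arbitrarily small and the coefficients are fixed. So the threshold $\beta_0$ of Theorem~\ref{th:main} must depend on $n^0$.
\end{remark}

\section{Perspectives}
\label{S6}

The coefficients used in the simulations of~\cite{OP} are covered by Theorem~\ref{th:general} but not by Theorem~\ref{th:main}. In particular, $d$ is not constant there, and $\mu$ vanishes near $x=1$. A variable $d$ destroys the reduction of Section~\ref{S42}, and a vanishing $\mu$ removes the gain in~\eqref{concave}. We do not know whether Theorem~\ref{th:main} extends to these cases.

Our thresholds are not optimized, and we make no claim that they reach the values of $\beta$ used in~\cite{OP}. We have not determined the number of switches in the examples of Section~\ref{S5}. The coupling with healthy cells and the state constraints are also outside the scope of this paper.

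\section{Conclusions}
\label{S7}

The single-switch theorem of Olivier and Pouchol extends to the equation with epimutations. For general Lipschitz coefficients, it holds when the diffusion is exponentially weak in $T$ or sufficiently strong. Under (H1)--(H3), it holds below a threshold on $\beta$ which does not depend on $T$. In these regimes, the problem with diffusion reduces to a minimization over two switching times, so it can itself serve as the starting point of a continuation. Outside them, epimutations can force an optimal treatment to start at the maximal doses, decrease and then resume.

\end{document}
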